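# The Gap Between Policy Existence and Policy Improvement with Many Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Bastani, Bastani and Chen (2026) ask whether finding a policy that beats every constant treatment takes more data than certifying that one exists. For two treatments and $k$ unit types, they prove a polynomial separation with exponent below $1/16$, against monotone algorithms only. We determine the largest possible ratio of the two sample complexities, over all algorithms and all sets of instances, up to logarithmic factors. With $3\le m\le k$ treatments and outcome variances within a factor $\kappa$ of each other, the ratio is
$$\tilde\Theta\big(\sqrt{km}+\kappa m\big).$$
The first term is the cost of searching for beneficial assignments. The second is the cost of ties between treatments. It makes the ratio unbounded already for three types and three treatments. For two treatments it disappears, and the ratio lies between $\sqrt{k/\log k}$ and $\sqrt k+\log k\log\kappa$, up to constants. The upper bounds come from a black-box reduction whose first step converts any test of a convex hypothesis about a $d$-dimensional Gaussian mean into a separating hyperplane, using $O(\sqrt d)$ times as many samples.

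## 1 Introduction

A decision-maker who has run an experiment may want to know whether personalization can help, or may want a personalized policy that provably helps. Bastani, Bastani and Chen (2026), henceforth BBC, formalize these goals as the *policy existence problem* and the *improving policy problem*. Their algorithms may abstain, but must rarely give a wrong answer on any instance. An improving policy is itself a proof of existence, so the second problem is at least as hard as the first.

How much harder can it be? BBC exhibit an instance with $k$ types on which one sample per type and treatment certifies existence, while improvement needs order $k^{\epsilon/2}$ samples, for any $\epsilon<1/8$. Their lower bound covers *monotone* algorithms, which treat types in the order of their $z$-scores. They leave general algorithms open and give no upper bound on the ratio. They also consider only two treatments, although applications often have many. The vaccination study of Milkman et al. (2022), for example, compares 22 text messages.

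We answer the question for any number of treatments and find two separate obstacles. First, correlations in the data can prove that good assignments exist without revealing any of them. Second, a policy that beats one constant treatment may be tied with another. Making sure that these ties do not hide a loss is expensive, even for an algorithm designed for the true instance. We then show that, up to logarithmic factors, no set of instances is worse than these two examples.

### 1.1 Related Work

The closest result is the gap theorem of BBC. For two treatments, policy existence is the test for qualitative interaction of Gail and Simon (1985). Recent tests include those of Dukes et al. (2024) and Li and Brunskill (2026). Spiess, Syrgkanis and Wang (2021) and Cheng, Spector and Janson (2025) select subgroups with significant effects. Brennan, Vinayak and Jamieson (2020) show that detecting positive effects can be $k$ times cheaper than identifying all of them. An improving policy only needs to be right on aggregate, so their separation does not apply to it. Blanchard, Carpentier and Gutzeit (2018) give minimax rates for testing convex hypotheses against all distant alternatives, whereas our reduction handles an arbitrary test and an arbitrary set of alternatives.

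Several of our tools are classical. The reduction uses the potential argument behind the perceptron and projected online gradient descent (Novikoff, 1962; Zinkevich, 2003). It resembles the use of distinguishers in boosting proofs of dense model theorems (Trevisan, Tulsiani and Vadhan, 2009). We control its noise with the Maurey–Pisier rotation (Pisier, 1986). We also use randomized rounding (Raghavan and Thompson, 1987), intersection–union tests (Berger, 1982), and the second moment method (Ingster and Suslina, 2003).

### 1.2 Contributions

First, we prove two lower bounds that hold for every valid algorithm. One gives a ratio of order $\sqrt{km/\log k}$ with equal variances. In the binary setting of BBC, this raises the exponent from below $1/16$ to $1/2$ and removes monotonicity. It concerns a set of instances, and we show that this is necessary there. The other gives a ratio of order $\kappa m$ on a single instance, for $3\le m\le k$.

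Second, we prove upper bounds that match up to logarithmic factors. We turn any existence algorithm into a fractional policy that beats a given constant treatment. We then merge $m$ such policies into one deterministic policy that beats them all.

## 2 Problem Formulation

We use the framework of BBC, with $m$ treatments in place of two.

### 2.1 Instances and Policies

There are $k\ge2$ types $x\in\mathcal X$ and $m\ge2$ treatments $\mathcal T=\{0,\dots,m-1\}$. A pair $(x,a)\in\mathcal X\times\mathcal T$ is a *cell*. An instance is $P=(\mu,\sigma)$, where $\mu,\sigma\in\mathbb R^{k\times m}$ and $\sigma$ is positive and known. A dataset of size $n$ contains $n$ independent draws from $\mathcal N(\mu_{x,a},\sigma_{x,a}^2)$ in each cell. The *variance ratio* of $P$ is $\max\sigma_{x,a}^2/\min\sigma_{x,a}^2$.

A *partial policy* is a map $\pi:S\to\mathcal T$ with support $S\subseteq\mathcal X$. Its gain over the constant treatment $t$ is
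$$G_t(\pi;\mu)=\sum_{x\in S}(\mu_{x,\pi(x)}-\mu_{x,t}).$$
It is *improving* if $G_t(\pi;\mu)>0$ for all $t$. Define the closed convex cones
$$K_t=\{\mu:\mu_{x,t}\ge\mu_{x,a}\text{ for all }x,a\}.$$
An improving policy exists exactly when $\mu\notin\bigcup_tK_t$. We then call the instance *positive*, and otherwise *negative*.

The proofs also use *fractional policies*. These are matrices $w\ge0$ whose row sums $p_x(w)=\sum_aw_{x,a}$ are at most $1$. Their gains are $G_t(w;\mu)=\sum_{x,a}w_{x,a}(\mu_{x,a}-\mu_{x,t})$.

### 2.2 Sample Complexity

On a negative instance, the correct answer to both problems is $0$. On a positive instance, it is $1$ for the existence problem and any improving policy for the improving policy problem. Algorithms may randomize, and may abstain by returning $??$.

Fix $\delta\in(0,1/4)$. Throughout, $c$ and $C$ are positive constants that depend only on $\delta$ and may change between uses. An algorithm is *valid* if, on every instance and at every sample size, it returns an incorrect answer with probability at most $\delta$. The algorithms we construct abstain on any dimensions, variances, sample sizes or confidence levels for which they are not specified.

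For a set of instances $\mathcal Q$, let $n_{\rm exist}(\mathcal Q)$ be the least $n$ at which some valid existence algorithm abstains with probability at most $\delta$ on every $P\in\mathcal Q$. Define $n_{\rm imp}(\mathcal Q)$ in the same way. (BBC minimize over $n$ before maximizing over $P$. The two conventions agree for single instances, and for algorithms whose abstention probability is nonincreasing in $n$.) We study
$$\operatorname{Gap}(k,m,\kappa)=\sup_{\mathcal Q}\frac{n_{\rm imp}(\mathcal Q)}{n_{\rm exist}(\mathcal Q)}\ \ge 1.$$
The supremum is over sets of instances with $k$ types, $m$ treatments, variance ratio at most $\kappa$, and $n_{\rm exist}(\mathcal Q)<\infty$.

## 3 Theoretical Analysis

### 3.1 Basic Results

Two simple bounds, proved in Appendix A, show where a large gap can occur.

**Proposition 1.** *If $m=2$ and $P$ has variance ratio at most $\kappa$, then*
$$n_{\rm imp}(\{P\})\le C\log(k\kappa)\,n_{\rm exist}(\{P\}).$$

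The variances in the instance of BBC differ by a factor polynomial in $k$. Their polynomial lower bound on that instance therefore cannot be extended to all algorithms. At such variance ratios, a polynomial separation needs either a set of instances or a third treatment.

**Proposition 2.** $\operatorname{Gap}(k,m,\kappa)\le C\kappa k\log(km)$.

This is the bound obtained by estimating every cell separately. We will see that it is nearly tight for $m\ge k$ and loose for small $m$.

### 3.2 The Gap Between the Improving Policy and Policy Existence Problems

Our first example isolates the cost of search.

**Theorem 3.** *Let $k$ be sufficiently large and $2\le m\le k/\log k$. There is a set $\mathcal Q$ of instances with unit variances such that*
$$n_{\rm exist}(\mathcal Q)=1\qquad\text{and}\qquad n_{\rm imp}(\mathcal Q)\ge c\sqrt{km/\log k}.$$

The example groups cells into about $km/2$ pairs. If treatment $0$ were optimal everywhere, the two effects in each pair would have a nonnegative product. A negative sum of products therefore rules this out. We choose the effects so that this sum is detectably negative, while no cell is more likely than not to be beneficial given the data.

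Our second example isolates the cost of ties.

**Theorem 4.** *Let $r=\min(k,m)\ge3$ and $\kappa\ge1$. There is an instance $P$ with variance ratio $\kappa$ such that*
$$n_{\rm exist}(\{P\})=1\qquad\text{and}\qquad n_{\rm imp}(\{P\})\ge c\kappa r.$$

Here each of $r$ treatments is suboptimal on exactly one type, so an improving policy must act on all $r$ types. Its gain over any one treatment is then exposed to $r-2$ noisy ties, which an existence algorithm can ignore.

Next, we show that these examples are close to the worst possible.

**Theorem 5.** *For all $k,m\ge2$ and $\kappa\ge1$,*
$$\operatorname{Gap}(k,m,\kappa)\le C\big(\sqrt{km}+\kappa(m+\log k)\log^2m\big).$$
*Moreover, $\operatorname{Gap}(k,2,\kappa)\le C(\sqrt k+\log k\log\kappa)$.*

Algorithm 1 outlines the reduction behind the first bound. Each step uses fresh data.

> **Algorithm 1: Improving policy from an existence algorithm $\mathcal A$**
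>
> 1. Run $\mathcal A$ a constant number of times. If more than $3/8$ of the runs return $0$, **return** $0$.
> 2. For each $t$, use $\mathcal A$ to learn a fractional policy $w^t$ intended to beat $t$ (Corollary 8).
> 3. Estimate each $G_t(w^t;\mu)$. If some estimate is too small, **return** $??$.
> 4. Merge the $w^t$ into one partial policy (Lemma 9) and **return** it.

Together, these results determine the gap up to logarithmic factors.

**Corollary 6.** *Up to constants depending only on $\delta$, $\operatorname{Gap}(k,m,\kappa)$ obeys the following bounds.*

| Regime | Lower bound | Upper bound |
|---|---|---|
| $m=2$ | $\sqrt{k/\log k}$ | $\sqrt k+\log k\log\kappa$ |
| $3\le m\le k$ | $\sqrt{km/\log k}+\kappa m$ | $\sqrt{km}+\kappa(m+\log k)\log^2m$ |
| $3\le k\le m$ | $\kappa k$ | $\kappa k\log m$ |

*Proof.* Combine Proposition 2 with Theorems 3–5. If $m>k/\log k$, then $\sqrt{km/\log k}<m$, so Theorem 4 supplies that term. For bounded $k$, it is supplied by $\operatorname{Gap}\ge1$. ∎

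## 4 Proofs of Theorems 3–5

We first develop the reduction, then prove the upper bound and the two lower bounds. Norms are Euclidean, matrices are treated as vectors, and $Z$ is a standard Gaussian vector. Appendix B collects the standard inequalities that we use.

### 4.1 From a Test to a Separating Hyperplane

**Lemma 7.** *Let $\psi:\mathbb R^d\to[0,1]$ be measurable, and let $F(\theta)=\mathbb E\psi(\theta+Z)$. Let $D$ be a nonempty closed convex set on which $F\le3/8$, and write $h(b)=\sup_{z\in D}\langle b,z\rangle$. For every integer $T\ge32\sqrt d$, there is a procedure that takes $3T$ draws from $\mathcal N(\theta,I)$ and returns $b$ with $h(b)<\infty$. Whenever $F(\theta)\ge1/2$,*
$$\mathbb P\big[\langle b,\theta\rangle>h(b)\big]\ge1-3e^{-T/4096}.$$

*Proof.* Let $H(y)=\mathbb E\psi(y+Z/\sqrt2)$. This function is smooth, and $\|\nabla H\|\le1$ by Lemma 11(a). For $W\sim\mathcal N(0,I/2)$, we have $\mathbb EH(z+W)=F(z)$.

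**The procedure.** Let $y_0$ be the average of $T$ draws, and set $\eta=1/16$. For $j=0,\dots,T$, let $z_j$ be the projection of $y_j$ onto $D$, and let $b_j=y_j-z_j$. If $j<T$, average two fresh draws to obtain $\theta+W$, and generate an independent $W'\sim\mathcal N(0,I/2)$. Then set
$$y(\phi)=z_j+\sin\phi\,(\theta+W-z_j)+\cos\phi\;W',$$
$$\gamma_j=\int_0^{\pi/2}\nabla H(y(\phi))\cos\phi\,d\phi,\qquad y_{j+1}=z_j+\eta\gamma_j.$$
Return $b=\sum_{j=0}^Tb_j$. Note that $\|\gamma_j\|\le1$. The optimality condition for projection gives $h(b_j)=\langle b_j,z_j\rangle$, so $h(b)\le\sum_jh(b_j)<\infty$.

**Progress in each round.** Let $X_j=\langle\gamma_j,\theta-z_j\rangle$, and condition on the earlier rounds. Integrating the derivative of $H(y(\phi))$ gives
$$X_j=H(\theta+W)-H(z_j+W')-R_j,$$
$$R_j=\int_0^{\pi/2}\big\langle\nabla H(y(\phi)),\ \cos\phi\;W-\sin\phi\;W'\big\rangle\,d\phi.$$
The difference $H(\theta+W)-H(z_j+W')$ lies in $[-1,1]$ and has mean $F(\theta)-F(z_j)\ge1/8$.

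For fixed $\phi$, the vector $\cos\phi\,W-\sin\phi\,W'$ is $\mathcal N(0,I/2)$. It is independent of $\sin\phi\,W+\cos\phi\,W'$, and hence of $y(\phi)$. Jensen's inequality over $\phi$ therefore gives
$$\mathbb Ee^{sR_j}\le e^{\pi^2s^2/16}\le e^{s^2}\qquad(s\in\mathbb R).$$
Apply Lemma 12(a) to the centered differences and to the $R_j$, each with deviation $T/32$. This shows that $\sum_{j<T}X_j\ge T/16$ with probability at least $1-2e^{-T/4096}$.

**The potential.** Expanding squares gives
$$\|z_j-\theta\|^2\le\|y_j-\theta\|^2+2\big(\langle b_j,\theta\rangle-h(b_j)\big),$$
$$\|y_{j+1}-\theta\|^2\le\|z_j-\theta\|^2-2\eta X_j+\eta^2.$$
Sum these inequalities and use $\|z_T-\theta\|^2\ge0$. On the event above,
$$2\big(\langle b,\theta\rangle-h(b)\big)\ge2\eta\sum_{j<T}X_j-\eta^2T-\|y_0-\theta\|^2\ge\frac T{256}-\|y_0-\theta\|^2.$$
Finally, $T\|y_0-\theta\|^2$ is $\chi^2_d$. By Lemma 11(c), it is at least $T^2/256$ with probability at most $2^{d/2}e^{-T^2/1024}\le e^{-T^2/2048}$. ∎

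We now apply the lemma to policies. Fix $\mathcal Q$ and a valid existence algorithm $\mathcal A$ attaining $n=n_{\rm exist}(\mathcal Q)$. Since $\sigma$ is known, we may also fix it. Rescale the outcomes so that the numbers $\omega_{x,a}=\sigma_{x,a}/\sqrt n$ lie in $[1,\sqrt\kappa]$.

A *block* is a dataset of size $n$. Its matrix $Y$ of cell averages is sufficient, and $Y/\omega\sim\mathcal N(\mu/\omega,I)$, with division taken entrywise. Let $\psi(Y/\omega)$ be the conditional probability that $\mathcal A$ returns $1$, and define $F$ as in Lemma 7. By Lemma 11(a), $F$ is $\frac12$-Lipschitz. Since $\delta<1/4$,
$$F<\tfrac14\ \text{ on every }K_t/\omega,\qquad F(\mu/\omega)>\tfrac12\ \text{ for every positive }(\mu,\sigma)\in\mathcal Q.\tag{1}$$

Call $w\ge0$ *normalized for $t$* if its column $t$ is zero and
$$\operatorname{Var}G_t(w;Y)=\sum_{x,a}w_{x,a}^2\omega_{x,a}^2+\sum_xp_x(w)^2\omega_{x,t}^2=1.$$
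This implies $\|p(w)\|\le1$, so $w$ is a fractional policy. Set $\beta=\delta/3$.

**Corollary 8.** *There is a procedure that uses $C\sqrt{km}$ blocks and either abstains or returns, for each $t$, a policy $w^t$ normalized for $t$. On each positive instance in $\mathcal Q$, with probability at least $1-\beta$, it returns policies with $G_t(w^t;\mu)>1/4$ for all $t$.*

*Proof.* Let $D_t$ be the closed $\frac14$-neighborhood of $K_t/\omega$. By (1), $F\le3/8$ on $D_t$. Run Lemma 7 for every $D_t$ on the same blocks, with $T=\lceil C\sqrt{km}\rceil$ large enough that $3me^{-T/4096}\le\beta$. Abstain if some output is zero. Otherwise, scale each output $b$ to unit norm.

The cone $K_t$ contains the negative of the indicator of each cell outside column $t$. It also contains both signs of the indicator of each row. Since $h(b)<\infty$, the matrix $b/\omega$ is thus nonnegative outside column $t$ and has zero row sums. Let $w^t$ be this matrix with column $t$ set to zero. Then $G_t(w^t;Y)=\langle b,Y/\omega\rangle$, so $w^t$ is normalized. When Lemma 7 succeeds, $G_t(w^t;\mu)>h(b)\ge1/4$. ∎

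### 4.2 From Fractional Policies to an Improving Policy

Two difficulties remain. The policy $w^t$ may lose to treatments other than $t$, and rounding it adds noise that may exceed its gain. We handle the first by giving all the policies the same row sums. For the second, we observe that rounding noise is large only when the effects vary. In that case, one noisy comparison per cell earns more than the rounding loses.

**Lemma 9.** *Let $(w^t)_{t\in\mathcal T}$ be fractional policies with $\|p(w^t)\|\le1$, and suppose that*
$$\nu^{-2}\ge C(m+\log k)\log^2m.$$
*There is a procedure that takes four independent estimates distributed as $\mathcal N(\mu,\nu^2I)$ and returns a partial policy. For every $\mu$ with $\min_tG_t(w^t;\mu)\ge1$, this policy is improving with probability at least $1-\beta$.*

*Proof.* Set $\zeta=1/10$, $\lambda=10\log(5m/\beta)$ and $\epsilon=1/(100\lambda)$. For large $C$, we have $\nu\le\epsilon$. We use five events. Each fails with probability at most $\beta/5$ given the earlier steps, and we work on their intersection.

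**Step 1: Flatten the means.** The first event is that the first estimate $\hat\mu$ is within $\epsilon/2$ of $\mu$ in every cell. This requires only $\nu^{-2}\ge C\epsilon^{-2}\log(km)$.

Let $\hat a(x)$ maximize $\hat\mu_{x,a}$, and define
$$\hat\Delta_{x,t}=\hat\mu_{x,\hat a(x)}-\hat\mu_{x,t},\qquad u_{x,t}=(\hat\Delta_{x,t}-\epsilon)\,\mathbf 1(\hat\Delta_{x,t}>2\epsilon),\qquad\bar\mu=\mu+u.$$
Entries in the same row of $\bar\mu$ differ by at most $3\epsilon$. Since $u$ is known, the other three estimates become estimates of $\bar\mu$. Write $\bar G_t(\cdot)=G_t(\cdot\,;\bar\mu)$.

For each $t$, mark $\lceil1/\epsilon\rceil$ types with $u_{x,t}>0$, or all such types if there are fewer. Let $A$ be the set of marked types, and put
$$e_t=\sum_{x\in A}u_{x,t},\qquad f_t=\max\{\bar G_t(w^t),0\}.$$
Every nonzero entry of $u$ exceeds $\epsilon$. So if $e_t<1$, then $A$ contains every type with $u_{x,t}>0$, and $\bar G_t(w^t)\ge1-e_t$. In all cases,
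$$e_t+f_t\ge1.\tag{2}$$

Given a partial policy $\pi$ whose support contains $A$, obtain $\pi'$ by replacing $\pi(x)$ with $\hat a(x)$ wherever $u_{x,\pi(x)}>0$. If $u_{x,a}>0$, then $\bar\mu_{x,a}\le\mu_{x,\hat a(x)}$. Hence
$$G_t(\pi';\mu)\ge\bar G_t(\pi)+e_t.\tag{3}$$

**Step 2: Equalize the row sums.** Let $q_x=1$ on $A$, and let $q_x=\max_tp_x(w^t)$ elsewhere. Then $\|q\|^2\le|A|+m\le Cm\log m$.

For a fractional policy $v$ with row sums $q$, write $V(v)=\langle v,\bar\mu\rangle$. Let $q^t$ be the policy that puts weight $q_x$ on treatment $t$, so that $\bar G_t(v)=V(v)-V(q^t)$. We have $\|v\|\le\|q\|$ and $\nu^{-2}\ge Cm\log^2m$. A fresh estimate therefore evaluates $V$ at any $3m$ such policies to within $\zeta$, except with probability $\beta/5$. We use this twice, which accounts for two more events.

Pad each $w^t$ to row sums $q$ by adding weight to treatment $t$. This leaves $\bar G_t(w^t)$ unchanged. Among the $m$ padded policies and the $m$ policies $q^t$, let $w$ have the largest value under the second estimate. Then
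$$g_t:=\bar G_t(w)\ge f_t-2\zeta\ge-2\zeta\qquad\text{for all }t.\tag{4}$$

**Step 3: Turn variance into gain.** Define
$$\theta^t_{x,a}=\bar\mu_{x,a}-\bar\mu_{x,t},\qquad U_t=\sum_{x,a}w_{x,a}(\theta^t_{x,a})^2.$$
Compute $\hat\theta^t_{x,a}$ from the third estimate. Obtain $v^t$ from $w$ by moving the weight of $(x,a)$ to $(x,t)$ whenever $\hat\theta^t_{x,a}<0$. With $I_t=V(v^t)-V(w)$, we have
$$g_t+2I_t=\sum_x\Big(\sum_aw_{x,a}\,\theta^t_{x,a}\operatorname{sign}\hat\theta^t_{x,a}\Big).$$
The terms indexed by $x$ are independent and bounded in absolute value by $3\epsilon\le1/\lambda$. By Cauchy–Schwarz, their second moments sum to at most $U_t$.

Let $\Phi$ be the standard normal distribution function. For $|\theta|\le3\epsilon$ and $\hat\theta\sim\mathcal N(\theta,2\nu^2)$, concavity of $\Phi$ on $[0,\infty)$ gives
$$\mathbb E[\theta\operatorname{sign}\hat\theta]=|\theta|\Big(2\Phi\Big(\frac{|\theta|}{\sqrt2\nu}\Big)-1\Big)\ge\frac{\theta^2}{3\epsilon}\big(2\Phi(3/\sqrt2)-1\big)\ge25\lambda\theta^2.$$
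Lemma 12(b) and a union bound now give the fourth event:
$$24\lambda U_t\le g_t+2I_t+\zeta\qquad\text{for all }t.\tag{5}$$

Let $J_t=2I_t-g_t=2V(v^t)-3V(w)+V(q^t)$. The fourth estimate evaluates every $J_t$ to within $6\zeta$. Add a dummy index $\circ$, with $v^\circ=w$ and $J_\circ=I_\circ=g_\circ=U_\circ=0$. Let $r\in\mathcal T\cup\{\circ\}$ maximize the estimated value of $J$. Then $J_r\ge J_t-12\zeta$ for all $t$, and $J_r\ge-12\zeta$. By (4) and (5),
$$24\lambda U_t\le J_t+2g_t+\zeta\le2I_r+2g_t+15\zeta,\tag{6}$$
$$24\lambda U_r\le4I_r-J_r+\zeta\le4I_r+13\zeta.\tag{7}$$
In particular, (7) gives $I_r\ge-4\zeta$.

**Step 4: Round.** Independently for each type $x$, set $\pi(x)=a$ with probability $v^r_{x,a}$, and omit $x$ with probability $1-q_x$. The support of $\pi$ contains $A$.

The gain $\bar G_t(\pi)$ is a sum of independent terms bounded in absolute value by $3\epsilon$, and its mean is $g_t+I_r$. Weight that $w$ placed on $(x,a)$ now contributes either $\theta^t_{x,a}$ or $\theta^t_{x,a}-\theta^r_{x,a}$. The second moments therefore sum to at most $2U_t+2U_r$. Lemma 12(b) gives the fifth event, on which, for all $t$,
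$$\bar G_t(\pi)\ge g_t+I_r-2\lambda(U_t+U_r)-\zeta\ge\tfrac56g_t+\tfrac12I_r-\tfrac{10}3\zeta\ge\tfrac56f_t-7\zeta.$$
The second inequality uses (6) and (7), and the third uses (4).

Return $\pi'$. By (2) and (3), $G_t(\pi';\mu)\ge\frac56-\frac7{10}>0$ for every $t$. ∎

With two treatments, each assignment affects only one of the two gains, and a simpler argument works. Let $\tau_x=\mu_{x,1}-\mu_{x,0}$ and $v_x=\omega_{x,0}^2+\omega_{x,1}^2$. For nonempty $S\subseteq\mathcal X$, define
$$z(S)=\frac{\sum_{x\in S}\tau_x}{(\sum_{x\in S}v_x)^{1/2}},\qquad z_0=\frac1{4\sqrt{1+\log(k\kappa)}}.$$

**Lemma 10.** *Let $m=2$. From normalized $w^0,w^1$, one can list at most $2k^2$ pairs $(S_1,S_0)$ of disjoint nonempty sets with the following property. If $G_t(w^t;\mu)>1/4$ for both $t$, then some listed pair has $z(S_1)\ge z_0$ and $z(S_0)\le-z_0$.*

*Proof.* Order the types so that $p=p(w^0)$ is nonincreasing, and set $p_{k+1}=0$. Let $s_j=v_1+\dots+v_j$, with $s_0=0$, and let $z^*=\max_jz(\{1,\dots,j\})$. Summation by parts gives
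$$\frac14<\sum_jp_j\tau_j\le z^*\sum_j(p_j-p_{j+1})\sqrt{s_j}=z^*\sum_jp_j\big(\sqrt{s_j}-\sqrt{s_{j-1}}\big).$$
The last sum is nonnegative and at most $\sum_jp_jv_j/\sqrt{s_j}$. Since $\sum_jp_j^2v_j=1$, Cauchy–Schwarz bounds it by
$$\Big(\sum_jv_j/s_j\Big)^{1/2}\le\sqrt{1+\log(s_k/s_1)}\le\sqrt{1+\log(k\kappa)}.$$
Thus some prefix $A_1$ has $z(A_1)\ge z_0$. Likewise, some prefix $A_0$ in the order given by $w^1$ has $z(A_0)\le-z_0$.

If $\sum_{x\in A_0\cap A_1}\tau_x\ge0$, the pair $(A_1,A_0\setminus A_1)$ works. Otherwise, $(A_1\setminus A_0,A_0)$ works. List both pairs for every choice of two prefixes, omitting pairs that contain an empty set. ∎

### 4.3 Upper Bound: Proof of Theorem 5

On any positive instance, a run of $\mathcal A$ returns $0$ with probability below $1/4$. On a negative instance in $\mathcal Q$, it does so with probability above $1/2$. With $C$ runs, Step 1 of Algorithm 1 therefore errs with probability at most $\beta$. It also returns $0$ on negative instances in $\mathcal Q$ with probability at least $1-\beta$. If it does not return, apply Corollary 8.

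**Any number of treatments.** With $C\log m$ fresh blocks, estimate all the gains $G_t(w^t;\mu)$ to within $1/16$, except with probability $\beta$. Abstain unless every estimate is at least $3/16$. If the estimates are accurate and we continue, every gain is at least $1/8$.

Now apply Lemma 9 to $8\mu$. Each estimate that it requires is obtained by averaging $\lceil64\kappa\nu^{-2}\rceil$ blocks and adding independent noise to equalize the variances.

On every instance, the probability of an incorrect answer is at most $3\beta=\delta$. On $\mathcal Q$, the probability of abstaining is at most $2\beta$. The number of blocks is at most $C(\sqrt{km}+\kappa(m+\log k)\log^2m)$.

**Two treatments.** Use the list from Lemma 10 instead. With $Cz_0^{-2}\log k$ fresh blocks, estimate $z(S)$ for every listed set to within $z_0/3$, except with probability $\beta$. Look for a pair whose estimates are above $z_0/2$ and below $-z_0/2$, respectively. If there is one, assign treatment $1$ on $S_1$ and treatment $0$ on $S_0$. Otherwise, abstain.

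When the estimates are accurate, any returned policy is improving, and the pair promised by Lemma 10 passes. The number of blocks is at most $C(\sqrt k+\log k\log(k\kappa))$, and $\log^2k\le C\sqrt k$. ∎

### 4.4 Lower Bound from Search: Proof of Theorem 3

**The instances.** Let $k'=\lfloor(k-1)/2\rfloor$. For large $k$, we have $m-1\le k'$. Take $k'$ *target* types and $k'$ *key* types, each family indexed by $\mathbb Z_{k'}$. For every $x$ and every $a\in\{1,\dots,m-1\}$, pair cell $a$ of target $x$ with cell $a$ of key $x+a$. There are $M=k'(m-1)$ pairs, and $km/8\le M\le k^2$. No two pairs share both their target type and their key type.

For a large constant $B\ge1$, set
$$\alpha^2=B\sqrt{\frac{\log k}M},\qquad\epsilon=\frac\alpha{\sqrt{\log k}}.$$
Treatment $0$ has mean $0$ on every type. On the one or two remaining types, all other treatments have mean $-k$. Each pair $e$ has a label $\ell_e$, which determines its two means.

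| $\ell_e$ | Prior probability | Target mean | Key mean |
|---|---|---|---|
| $0$ | $9/13$ | $-\epsilon$ | $0$ |
| $1$ | $3/13$ | $+\epsilon$ | $-\alpha$ |
| $2$ | $1/13$ | $-\epsilon$ | $-2\alpha$ |

Let $N_j$ be the number of pairs with label $j$. Let $\mathcal Q$ consist of the instances with $N_1-2N_2\ge M/26$. All of them are positive. If the labels are drawn independently from the prior, then $\mathbb E[N_1-2N_2]=M/13$, so $\mathcal Q$ has probability $1-o(1)$ as $k\to\infty$.

**Upper bound for policy existence.** Consider any instance with unit variances. Let $\theta,\theta'\in\mathbb R^M$ list the effects of the target and key cells relative to treatment $0$. One sample per cell gives independent estimates $\hat\theta=\theta+\xi$ and $\hat\theta'=\theta'+\xi'$.

The covariance of $\xi$ is $\Sigma_{ef}=\mathbf 1(e=f)+\mathbf 1(e,f\text{ share a target type})$. The covariance $\Sigma'$ of $\xi'$ is defined in the same way from key types. Both have operator norm $m$, and $\operatorname{tr}(\Sigma\Sigma')=4M$. We have
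$$\langle\hat\theta,\hat\theta'\rangle-\langle\theta,\theta'\rangle=\langle\xi,\hat\theta'\rangle+\langle\hat\theta,\xi'\rangle-\langle\xi,\xi'\rangle.$$
Define the observable quantity
$$R=\frac3{\sqrt\delta}\Big(\sqrt{\hat\theta'^{\top}\Sigma\hat\theta'}+\sqrt{\hat\theta^{\top}\Sigma'\hat\theta}+2\sqrt M\Big).$$
Apply Chebyshev's inequality to the three error terms, conditioning on $\hat\theta'$ for the first and on $\hat\theta$ for the second. With probability at least $1-\delta/3$,
$$\big|\langle\hat\theta,\hat\theta'\rangle-\langle\theta,\theta'\rangle\big|\le R.\tag{8}$$

The algorithm returns $1$ if both of the following hold, and abstains otherwise:

- $\langle\hat\theta,\hat\theta'\rangle<-R$;
- on a fixed remaining type, the observation for treatment $0$ exceeds all others by more than $k/2$.

If $\mu\in K_0$, then $\langle\theta,\theta'\rangle\ge0$, so the first check fails whenever (8) holds. If $\mu\in K_t$ for some $t\ne0$, the second check passes with probability at most $e^{-k^2/16}$. The algorithm is thus valid for large $k$.

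On $\mathcal Q$, we have $\langle\theta,\theta'\rangle=-\epsilon\alpha(N_1-2N_2)\le-B\sqrt M/26$. Each quadratic form in $R$ has expectation at most $4M+4mM\alpha^2$. Since $m\le k/\log k$, we have $m\alpha^2\le\sqrt8B$. Markov's inequality then gives $R\le C\sqrt{BM}$ with probability at least $1-\delta/3$, where $C$ does not depend on $B$.

Choose $B$ so that $B/26>2C\sqrt B$. The first check then passes with probability at least $1-2\delta/3$, and the second with probability $1-o(1)$. Hence $n_{\rm exist}(\mathcal Q)=1$.

**Lower bound for improving policy.** Suppose that $n\alpha^2\le1/100$, and draw the labels from the prior. They remain independent given the data. Let $Y_e$ and $Y'_e$ be the sample averages of the target and key cells of pair $e$, and put $y=-n\alpha Y'_e$. The posterior odds that $\ell_e=1$ are
$$e^{2n\epsilon Y_e}\cdot\frac{3e^{y-n\alpha^2/2}}{9+e^{2y-2n\alpha^2}}\le\frac12\exp\Big(2n\epsilon Y_e+\frac{n\alpha^2}2\Big),$$
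because the denominator is at least $6e^{y-n\alpha^2}$. This bound holds for every value of the key observation.

With probability at least $1-1/k$, every pair satisfies $Y_e\le\epsilon+\sqrt{6\log k/n}$. The exponent above is then at most
$$2n\alpha^2+2\sqrt{6n\alpha^2}+n\alpha^2/2<\log2.$$
So each target mean equals $+\epsilon$ with posterior probability at most $1/2$.

For any partial policy, $G_0$ is at most the sum of the means of the target cells that it uses. Given such data, this sum is stochastically dominated by a sum of independent symmetric signs times $\epsilon$. It is therefore strictly positive with probability at most $1/2$.

Consequently, any algorithm returns an improving policy with probability at most $1/2+1/k$ under the prior. A valid algorithm that abstains with probability at most $\delta$ throughout $\mathcal Q$ would do so with probability at least $(1-2\delta)(1-o(1))$. Since $\delta<1/4$, this is impossible for large $k$. Thus
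$$n_{\rm imp}(\mathcal Q)>\frac1{100\alpha^2}\ge c\sqrt{km/\log k}.\qquad∎$$

### 4.5 Lower Bound from Ties: Proof of Theorem 4

**The instance.** Index $r$ of the types and $r$ of the treatments by $\mathbb Z_r$, and set $\alpha^2=16\log(2r/\delta)$. Let $\mu_{x,x}=-\alpha$ for $x\in\mathbb Z_r$. Any treatment outside $\mathbb Z_r$ has mean $-L$ on every type, where $L$ is sufficiently large. All other means are $0$. This instance is positive.

Call $(x,t)\in\mathbb Z_r^2$ *noisy* if $t\notin\{x,x+1\}$. Noisy cells have variance $\kappa$, and all other cells have variance $1$. Each column $t\in\mathbb Z_r$ contains $r-2$ noisy cells.

**Upper bound for policy existence.** Given one observation $Y_{x,a}$ per cell, make one check for each treatment. For $t\in\mathbb Z_r$, check that $Y_{t,t+1}-Y_{t,t}>\alpha/2$. For any other $t$, check that $Y_{0,1}-Y_{0,t}>L/2$. Return $1$ if all checks pass, and abstain otherwise.

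If the true means lie in $K_t$, check $t$ passes with probability at most $\delta$, so the algorithm is valid. Under $P$, each of the first $r$ checks fails with probability at most $e^{-\alpha^2/16}=\delta/(2r)$. For large $L$, the others fail with total probability at most $\delta/2$. Hence $n_{\rm exist}(\{P\})=1$.

**Lower bound for improving policy.** Under $P$, a policy with support $S$ has $G_t\le\alpha\mathbf 1(t\in S)$ for $t\in\mathbb Z_r$. An improving policy therefore has $S\supseteq\mathbb Z_r$ and $G_t\le\alpha$ for all such $t$.

Let $\Delta=2\alpha/(r-2)$. Obtain $P^{t,\pm}$ from $P$ by adding $\pm\Delta$ to the noisy cells of column $t$. Suppose that $\pi$ is improving under $P$.

- If $\pi$ uses at most half of these cells, then $G_t\le0$ under $P^{t,+}$.
- Otherwise, $G_{t+1}\le0$ under $P^{t,-}$.

Consider a valid algorithm that abstains with probability at most $\delta$ on $P$ at sample size $n$. Let $E$ be the event that its output is improving under $P$, so that $\mathbb P_P[E]\ge1-2\delta$. For each $t$, the two cases split $E$ into events $E_{t,+}$ and $E_{t,-}$. Validity gives $\mathbb P_{P^{t,\pm}}[E_{t,\pm}]\le\delta$. Put
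$$\rho^2=\frac{n(r-2)\Delta^2}\kappa=\frac{4n\alpha^2}{\kappa(r-2)}.$$
The data distribution under each $P^{t,\pm}$ is within total variation $\rho/2$ of that under $P$. Thus $1-2\delta\le2\delta+\rho$, which gives
$$\rho\ge1-4\delta.\tag{9}$$

For $r\ge6$, we can say more. A policy falls in the second case for at most two values of $t$, since $3(r-2)/2\ge r$. Let $\Lambda_t$ be the likelihood ratio of $P^{t,+}$ to $P$. Under $P$, these ratios are independent, with mean $1$ and second moment $e^{\rho^2}$. Therefore
$$\delta\ge\frac1r\sum_t\mathbb E_P[\Lambda_t\mathbf 1_{E_{t,+}}]\ge\mathbb P_P[E]-\mathbb E_P\Big|\frac1r\sum_t\Lambda_t-1\Big|-\frac2r\mathbb E_P\max_t\Lambda_t\ge1-2\delta-3\sqrt{\frac{e^{\rho^2}}r}.$$
It follows that $e^{\rho^2}\ge r/144$. Together with (9), this gives $\rho^2\ge c\log r$ for every $r\ge3$. Since $\alpha^2\le C\log r$, we conclude that $n\ge c\kappa r$. ∎

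## 5 Conclusion

For $3\le m\le k$, finding an improving policy can take $\tilde\Theta(\sqrt{km}+\kappa m)$ times as many samples as certifying that one exists, and no more. For two treatments and a polynomially bounded variance ratio, the best possible exponent of $k$ is exactly $1/2$.

Two questions remain. Our bounds differ by logarithmic factors, for example by $\sqrt{\log k}$ for two treatments with equal variances, and we have not tracked the dependence on $\delta$. Also, our reduction uses exact gradients of a smoothed version of the existence test. We have bounded its sample size but not its running time.

## A Proofs for Section 3.1

Both proofs use the setup of Section 4.1. Negative instances are handled by Step 1 of Algorithm 1, as in Section 4.3.

### A.1 Proof of Proposition 1

Let $P$ be positive. By (1), $\mu/\omega$ lies outside the closed convex sets $D_0$ and $D_1$, so it can be strictly separated from each. As in Corollary 8, this yields normalized policies with gains above $1/4$. Lemma 10 then gives a pair with $z(S_1)\ge z_0$ and $z(S_0)\le-z_0$.

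This pair depends only on $P$, so it can be built into the algorithm. With $Cz_0^{-2}\le C\log(k\kappa)$ blocks, estimate these two numbers to within $z_0/3$, except with probability $\beta$. Return the corresponding policy if the estimates are above $z_0/2$ and below $-z_0/2$, respectively, and abstain otherwise. This algorithm is valid on every instance and abstains on $P$ with probability at most $\beta$. ∎

Here $\kappa$ enters only as a bound on the ratios between the sums $\sigma_{x,0}^2+\sigma_{x,1}^2$, which are the quantities that BBC specify in their example.

### A.2 Proof of Proposition 2

Take a positive instance in $\mathcal Q$, and let $\Delta_{x,t}=\max_a\mu_{x,a}-\mu_{x,t}$. Adding $\Delta_{\cdot,t}$ to column $t$ moves $\mu$ into $K_t$. Since $\omega\ge1$ and $F$ is $\frac12$-Lipschitz, (1) gives $\|\Delta_{\cdot,t}\|\ge1/2$.

With $C\kappa k\log(km)$ blocks, estimate all means to within $\eta=1/(24\sqrt k)$, except with probability $\beta$. Define $\hat a$ and $\hat\Delta$ as in Lemma 9. Let $\pi^t$ play $\hat a(x)$ where $\hat\Delta_{x,t}>4\eta$, and play $t$ on all other types.

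A type of the first kind contributes at least $\hat\Delta_{x,t}-2\eta\ge\Delta_{x,t}/3$ to $G_t$. The other types have $\Delta_{x,t}\le6\eta$, so their part of $\Delta_{\cdot,t}$ has norm at most $1/4$. Hence $G_t(\pi^t;\mu)\ge1/12$. Taking $t$ to be the best constant treatment shows that some $\pi^t$ beats every constant treatment by $1/12$.

With $C\kappa k\log m$ fresh blocks, estimate $\sum_x\mu_{x,\pi(x)}$ to within $1/100$ for each $\pi^t$ and each constant policy, except with probability $\beta$. Return a $\pi^t$ whose estimate exceeds those of all constant policies by $1/24$, and abstain if there is none. This last check ensures validity on every instance, and the probability of abstaining on $\mathcal Q$ is at most $2\beta$. ∎

## B Helper Lemmas

**Lemma 11 (Standard Gaussian facts).**

*(a) The total variation distance between $\mathcal N(\theta,I)$ and $\mathcal N(\theta',I)$ is at most $\|\theta-\theta'\|/2$. The likelihood ratio of the first to the second has second moment $e^{\|\theta-\theta'\|^2}$ under the second.*

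*(b) For $y\ge0$, $\mathbb P[\mathcal N(0,1)\ge y]\le e^{-y^2/2}$.*

*(c) For $y\ge0$, $\mathbb P[\chi^2_d\ge y]\le2^{d/2}e^{-y/4}$.*

**Lemma 12 (Azuma and Bernstein bounds).**

*(a) Suppose that $X_1,\dots,X_T$ satisfy $\mathbb E[e^{sX_j}\mid\text{past}]\le e^{s^2}$ for all real $s$. Then, for $y\ge0$, each of the events $\sum_jX_j\ge yT$ and $\sum_jX_j\le-yT$ has probability at most $e^{-y^2T/4}$. The hypothesis holds for a variable in $[-1,1]$ minus its conditional mean.*

*(b) Suppose that the $X_i$ are independent and $|X_i|\le1/\lambda$. Then, for $\zeta>0$, with probability at least $1-e^{-\lambda\zeta}$,*
$$\sum_iX_i\ge\sum_i\mathbb EX_i-\lambda\sum_i\mathbb EX_i^2-\zeta.$$

*Proof.* Part (a) is the Chernoff bound with $s=\pm y/2$, together with Hoeffding's lemma. For (b), the inequality $e^{-y}\le1-y+y^2$ on $[-1,1]$ gives $\mathbb Ee^{-\lambda X_i}\le\exp(-\lambda\mathbb EX_i+\lambda^2\mathbb EX_i^2)$. Multiply over $i$ and apply Markov's inequality. ∎
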